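# A short proof of the sampling bound for approximate functional dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sampling problem for functional dependencies is the following. A dependency cannot be made to hold in a relation $r$ without deleting more than a fraction $\varepsilon$ of the tuples, and we want to find a violation among a few random tuples. Kivinen and Mannila showed that $O((|r|^{1/2}/\varepsilon)\log(2/\delta))$ tuples suffice with probability at least $1-\delta$. We give a short proof of their theorem, including its constants. The proof estimates a single expectation. It needs no matching of violating pairs, birthday estimate, tail bound or amplification of the confidence. It gives the sample size $2(|r|L)^{1/2}+L+1$, where $L=(1/\varepsilon)\ln(1/\delta)$, and this is optimal up to a constant factor for $1/|r|\le\varepsilon\le 1/4$.

## 1. Introduction

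A relation $r$ over a set $R$ of attributes is a finite set of tuples, each assigning a value to every attribute. Let $X,Y\subseteq R$. Two tuples *violate* the functional dependency $X\to Y$ if they agree on $X$ but not on $Y$, and the dependency *holds* in $r$ if no two tuples of $r$ violate it. When $r$ is large, one would like to refute the clearly false dependencies from a random sample.

The main sampling theorem of Kivinen and Mannila [11, Theorem 3.6] says how large the sample should be when the error of a dependency is the fraction of tuples that must be deleted to make it hold. Their proof has four steps. It extracts many disjoint violating pairs, applies a Chernoff bound to the number of draws that fall in these pairs, makes a birthday estimate for one segment of such draws, and repeats over independent segments. The same authors extended the result to universal sentences [10]. Akutsu and Takasu [1, 2] also obtained bounds proportional to $|r|^{1/2}$, and the factor $(\ln(1/\delta))^{1/2}$ already appears in their work.

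The same question arises in property testing, where one asks when a random set of vertices spans an edge in a graph with no small vertex cover. Fischer et al. [8] obtain the sample size $O((|r|/\varepsilon)^{1/2})$, for constant confidence, from a large matching and a birthday argument. Nonuniform distributions are treated implicitly by Dolev and Ron [6], and explicitly by Chen et al. [5], who reduce to the birthday problem through a fractional matching; see also Fei [7]. The birthday calculation can be shortened by making the sample size a Poisson variable. One then still needs the matching, together with the independence of Poisson counts and a transfer back to a fixed sample size.

In this paper we give a proof that has none of these steps. We follow the set of tuples that can be appended to the sample without creating a violation. The tuples whose arrival leaves this set unchanged satisfy the dependency, so each draw has probability at least $\varepsilon$ of shrinking the set, until it is empty. All later draws must fall in the set. These two facts give the theorem.

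The general plan is not new. Letting one part of a sample impose constraints that a second part tests goes back to Goldreich et al. [9], and Ron [13] calls it the enforce-and-test approach. The closest precedent we know is the two-sample analysis of Dolev and Ron [6], which also starts from the absence of a small vertex cover. Shrinking sets of candidates occur in the method of Kleitman and Winston [12] and, in testing, in the work of Alon and Krivelevich [3] and Blais and Seth [4]. Our simplification is to measure the progress of the first part by the probability that the second part passes the test. This is an instance of the familiar exponential moment device. With this choice, no threshold for the success of the first part has to be set, and there are no separate failure probabilities to bound.

Section 2 contains the definitions, and Section 3 the theorem and its proof. A matching lower bound, which the proof does not use, is established in Appendix A. We do not consider the other topic of [11], the adaptation of an algorithm for learning Horn sentences.

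## 2. Errors and samples

Fix a nonempty relation $r$, and let $N=|r|$. We write $r\models f$ if the dependency $f$ holds in $r$. The error measure we use is the one called $g_3$ in [11]:

$$g_3(f,r)=1-\frac{1}{N}\max\{\,|r'| \mid r'\subseteq r,\ r'\models f\,\}.$$

Throughout, $0<\varepsilon<1$ and $0<\delta<1$. The dependency $f$ is *$\varepsilon$-bad* in $r$ if $g_3(f,r)>\varepsilon$. Thus, every subrelation that satisfies an $\varepsilon$-bad dependency omits more than $\varepsilon N$ tuples.

A *sample of size $m$* is a sequence of $m$ tuples drawn independently and uniformly from $r$. For a sequence $s$ of tuples, $s\models f$ means that no two entries of $s$ violate $f$. This property is inherited by subsequences. We denote concatenation by juxtaposition, so $su$ is the sequence $s$ followed by the tuple $u$.

## 3. Detecting bad dependencies from a sample

We express the sample sizes in terms of

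$$L=\frac1\varepsilon\ln\frac1\delta .$$

The following proposition, proved in Appendix A, shows what can be hoped for.

**Proposition 3.1.** *Let $1/N\le\varepsilon\le1/4$. There is a relation with $N$ tuples and a dependency that is $\varepsilon$-bad in it, but holds with probability greater than $\delta$ in a sample of any size less than $\max\{(NL/3)^{1/2},\,L/3\}$.*

Our main result achieves this bound up to a constant factor.

**Theorem 3.2.** *Let $f$ be $\varepsilon$-bad in $r$. Then $f$ holds with probability at most $\delta$ in a sample of size*

$$m\ge 2(NL)^{1/2}+L+1. \tag{1}$$

Before proving the theorem, we check that it contains the result of Kivinen and Mannila with the original constants.

**Corollary 3.3** ([11, Theorem 3.6]). *Let $f$ be $\varepsilon$-bad in $r$. Then $f$ holds with probability at most $\delta$ in a sample of size*

$$m\ge\max\left\{\frac8\varepsilon\ln\frac2\delta,\ \ \frac2\varepsilon\left\lceil\frac{\log(2/\delta)}{\log(4/3)}\right\rceil\left((2N\ln2)^{1/2}+1\right)\right\}.$$

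**Proof.** Since $\ln(4/3)\le1/3$ and $2\ln 2\ge1$, the second term is at least $(6N^{1/2}/\varepsilon)\ln(2/\delta)$. On the other hand, $2L^{1/2}\le L+1$ and $L+1\le(2/\varepsilon)\ln(2/\delta)$ give

$$2(NL)^{1/2}+L+1\le 2N^{1/2}(L+1)\le\frac{4N^{1/2}}{\varepsilon}\ln\frac2\delta .$$

Hence, (1) holds. $\square$

As in [11, Corollary 3.7], one sample serves for all dependencies.

**Corollary 3.4.** *Let $r$ have $n$ attributes, and let $L'=(2n\ln2+\ln(1/\delta))/\varepsilon$. With probability at least $1-\delta$, a sample of size $m\ge2(NL')^{1/2}+L'+1$ violates every dependency that is $\varepsilon$-bad in $r$.*

**Proof.** There are $4^n$ dependencies. Apply Theorem 3.2 to each $\varepsilon$-bad one with $\delta/4^n$ in place of $\delta$, and add the probabilities. $\square$

The only analytic fact used in the following proof is $1+x\le e^x$.

**Proof of Theorem 3.2.** For a sequence $s$ of tuples, let

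$$C(s)=\{v\in r\mid sv\models f\}.$$

Clearly $C(su)\subseteq C(s)$. Call a tuple $u\in r$ *idle* for $s$ if $C(su)=C(s)$.

Assume that $C(s)\neq\emptyset$, and let $u$ and $v$ be idle for $s$. Since $C(sv)$ is not empty, we have $sv\models f$. This says that $v\in C(s)=C(su)$, so $suv\models f$. Hence, no two idle tuples violate $f$. As $f$ is $\varepsilon$-bad, more than $\varepsilon N$ tuples are not idle.

Now write $m=a+b$ with integers $a\ge0$ and $b\ge1$, and let

$$w(s)=\left(\frac{|C(s)|}{N}\right)^b$$

be the probability that $b$ random tuples all lie in $C(s)$. Appending a tuple that is not idle removes at least one of the at most $N$ elements of $C(s)$. It therefore multiplies $w(s)$ by at most

$$\left(1-\frac1N\right)^b\le e^{-b/N}\le\frac{1}{1+b/N}=1-\frac{b}{N+b}.$$

Appending an idle tuple does not change $w(s)$. Thus, for a fixed $s$ and a random tuple $u$,

$$\mathrm E\,[w(su)]\le\left(1-\frac{\varepsilon b}{N+b}\right)w(s). \tag{2}$$

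This also holds if $C(s)=\emptyset$, since then both sides are $0$.

Write the sample as $st$, where $s$ has $a$ entries and $t$ has $b$ entries. If $st\models f$, then every entry of $t$ lies in $C(s)$. Starting from the empty sequence, for which $w=1$, and applying (2) once for each entry of $s$, we get

$$\Pr[st\models f]\le \mathrm E\,[w(s)]\le\left(1-\frac{\varepsilon b}{N+b}\right)^a\le\exp\left(-\frac{\varepsilon a}{1+N/b}\right). \tag{3}$$

Finally, take $b=\lceil(NL)^{1/2}\rceil$. By (1) we have $a\ge L+(NL)^{1/2}\ge L(1+N/b)$, so the last expression in (3) is at most $e^{-\varepsilon L}=\delta$. $\square$

The shorter argument also gives much smaller samples. For example, if $N=10^6$, $\varepsilon=0.1$ and $\delta=0.05$, then Theorem 3.2 asks for $10\,978$ tuples, whereas the bound in Corollary 3.3 exceeds $300\,000$.

## 4. Concluding remarks

We have derived the sampling theorem for the measure $g_3$ from one observation, that the idle tuples satisfy the dependency, and one recurrence, inequality (2).

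The proof never looks at attributes or their values. It uses only the fact that a violation consists of two distinct tuples. Hence, it applies unchanged to a set of dependencies taken together, and to any other constraint given by forbidden pairs. In graph terms, if every vertex cover of a graph on $N$ vertices has more than $\varepsilon N$ elements, then $a+b$ random vertices span no edge with probability at most $\exp(-\varepsilon ab/(N+b))$.

For constraints whose violations consist of $k$ tuples, sample sizes proportional to $N^{1-1/k}$ are known [5, 10]. We do not know whether an equally short recurrence gives these bounds for $k\ge3$.

## Appendix A. Proof of Proposition 3.1

We use the relation of [11, Example 2.1]. Let $q=\lfloor\varepsilon N\rfloor+1$, so that $\varepsilon N<q\le2\varepsilon N\le N/2$. Let $r$ be the relation over the attributes $B$ and $A$ that consists of the tuples $(j,0)$ for $1\le j\le N-q$ and $(j,1)$ for $1\le j\le q$. Then $g_3(B\to A,r)=q/N>\varepsilon$.

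In a sample of size $m$, let $m_j$ be the number of entries with $B$-value $j$. Given the $B$-values of all entries, the $A$-values of the entries with $B$-value at most $q$ are independent fair bits. Hence, the conditional probability that $B\to A$ holds is $2^{-Z}$, where

$$Z=\sum_{j=1}^q\max\{m_j-1,0\}.$$

The $j$th term is at most $m_j$, which has expectation $2m/N$. It is also at most $\binom{m_j}{2}$, which has expectation $\binom m2(2/N)^2\le2m^2/N^2$. Therefore $\mathrm E[Z]\le4\varepsilon\min\{m,m^2/N\}$. By Jensen's inequality and $4\ln2<3$, the dependency holds in the sample with probability

$$\mathrm E\,[2^{-Z}]\ge2^{-\mathrm E[Z]}\ge\exp\left(-3\varepsilon\min\{m,m^2/N\}\right).$$

If $m<\max\{(NL/3)^{1/2},L/3\}$, the minimum is less than $L/3$, and the probability is greater than $e^{-\varepsilon L}=\delta$. $\square$

## References

[1] T. Akutsu and A. Takasu, Inferring approximate functional dependencies from example data, in: *AAAI-93 Workshop on Knowledge Discovery in Databases*, Technical Report WS-93-02 (1993).

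[2] T. Akutsu and A. Takasu, On PAC learnability of functional dependencies, *New Generation Comput.* **12** (1994) 359–374.

[3] N. Alon and M. Krivelevich, Testing $k$-colorability, *SIAM J. Discrete Math.* **15** (2002) 211–227.

[4] E. Blais and C. Seth, Testing graph properties with the container method, arXiv:2308.03289 (2023).

[5] X. Chen, Y. Fei and S. Patel, Distribution-free testing of decision lists with a sublinear number of queries, arXiv:2404.11103 (2024).

[6] E. Dolev and D. Ron, Distribution-free testing for monomials with a sublinear number of queries, *Theory of Computing* **7** (2011) 155–176.

[7] Y. Fei, Testing properties of edge distributions, arXiv:2603.22702 (2026).

[8] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky, Monotonicity testing over general poset domains, in: *Proc. 34th ACM Symp. on Theory of Computing* (2002) 474–483.

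[9] O. Goldreich, S. Goldwasser and D. Ron, Property testing and its connection to learning and approximation, *J. ACM* **45** (1998) 653–750.

[10] J. Kivinen and H. Mannila, The power of sampling in knowledge discovery, in: *Proc. 13th ACM Symp. on Principles of Database Systems* (1994).

[11] J. Kivinen and H. Mannila, Approximate inference of functional dependencies from relations, *Theoret. Comput. Sci.* **149** (1995) 129–149.

[12] D.J. Kleitman and K.J. Winston, On the number of graphs without 4-cycles, *Discrete Math.* **41** (1982) 167–172.

[13] D. Ron, Algorithmic and analysis techniques in property testing, *Found. Trends Theoret. Comput. Sci.* **5** (2009) 73–205.
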